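# The Sampling Complexity of Balanced Off-Policy Evaluation in General Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many policies can be run but do not report probabilities. We ask how often two such policies must be run in order to evaluate one from the logs of the other. We assume bounded rewards and a policy density ratio of at most $C\ge2$. At each state, the mean reward as a function of the action lies in a known symmetric class $\mathcal F$. No structure is assumed across states. Let $d(\varepsilon)$ be the fat-shattering dimension of the convex hull of $\mathcal F$, and suppose $3\le d(\varepsilon)<\infty$. From samplers for the two policies we construct nonnegative weights with imbalance $O(\varepsilon)$ at every state and second moment $O(C)$, using $\tilde O(d(\varepsilon))$ expected calls per logged record. Error $O(\varepsilon)$ therefore takes $O(C/\varepsilon^2)$ records and $\tilde O(C\,d(\varepsilon)/\varepsilon^2)$ calls. For every such class we prove worst-case lower bounds that match both counts, up to a constant factor in the accuracy and logarithmic factors in the calls.

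---

Off-policy evaluation (OPE) estimates the value of a proposed policy from data logged under a different one. If both densities are known, importance sampling does this however complicated the states are. A policy given as a program, such as a randomized ranker or a generative model, may have no accessible density.

Sondhi, Arbour and Dimmery (2020) proposed balanced off-policy evaluation (B-OPE) for this situation. It trains a classifier to tell the actions of the two policies apart, and converts the classifier into weights meant to balance the two state-action distributions. Their guarantees assume that the classifier's regret vanishes. This requires the density ratio to be learnable jointly in states and actions, which importance sampling never needed. It leaves open when the ability to sample the policies can replace knowledge of their densities, and at what cost.

We answer this question for bounded rewards and density ratios, when both policies can be rerun at the logged states. Our contributions are:

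1. We construct weights that balance a given class of functions of the action at every state simultaneously. Their second moment has the worst-case order of the true importance weights. Their expected cost is the fat-shattering dimension of the class's convex hull, times logarithmic factors.
2. We prove a matching lower bound for each symmetric reward class for which this dimension is at least three. In particular, uniformly accurate evaluation from samplers is possible exactly when the dimension is finite at every scale.
3. We show that simulation effort must depend on the logged data. A method that allocates its calls without looking at the logged actions and rewards needs a further factor of $C$.

Section 1 sets up the problem and Section 2 constructs the weights. Section 3 gives the bounds for evaluation, Section 4 discusses related work, and Section 5 gives examples. The longer proofs are in the appendix.

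## 1 Background and Problem Description

States and actions lie in standard Borel spaces $S$ and $A$, with $S$ infinite. We observe $n$ i.i.d. records $(s_i,a_i,r_i)$, where $a_i\sim\pi_0(\cdot\mid s_i)$ and $r_i$ has conditional mean $r(a_i,s_i)$. The goal is to estimate the value of a proposed policy $\pi_1$,
$$V=\mathbb E\int r(a,s)\,\pi_1(da\mid s).$$
We write $\nu(f)=\int f\,d\nu$, and $c$ denotes a universal constant that may change between occurrences. We make four assumptions.

**A1.** For a known $C\ge 2$, we have $\pi_1(\cdot\mid s)\le C\,\pi_0(\cdot\mid s)$ for every $s$.

**A2.** Rewards lie in $[-1,1]$, and $r(\cdot,s)\in\mathcal F$ for every $s$.

**A3.** $\mathcal F=-\mathcal F$ is a known class of measurable functions $A\to[-1,1]$. Each member is a pointwise limit of a sequence from a fixed countable subclass.

**A4.** At any state we may request an independent draw from either policy. Each request is one *call*. Calls do not return rewards.

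The countable subclass serves only to ensure measurability. The policies and rewards at one state need bear no relation to those at another.

### 1.1 Off-Policy Estimation

A *weighting rule* takes a pair $(s,a)$, makes calls at $s$, and returns a random weight $W$. Running it independently on each record gives
$$\hat V=\frac1n\sum_{i=1}^n W_i r_i .\tag{1}$$
With the true density ratio as the weight, $\hat V$ is unbiased and has variance at most $C/n$. This is our benchmark.

### 1.2 Balance

Sondhi et al. measure imbalance on products $\phi(a)\psi(s)$. We control it conditionally on the state.

**Definition 1.** A weighting rule has *imbalance* at most $\alpha$ if, for every $s$ and $f\in\mathcal F$, with $a\sim\pi_0(\cdot\mid s)$,
$$\Big|\mathbb E[Wf(a)\mid s]-\int f\,d\pi_1(\cdot\mid s)\Big|\le\alpha .$$

Such a rule balances $\phi(a)\psi(s)$ to within $\alpha\,\mathbb E|\psi(s)|$ for every $\phi\in\mathcal F$ and every integrable $\psi$. Let $\mathcal G$ be the convex hull of $\mathcal F$.

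**Definition 2.** $d(\varepsilon)$ is the supremum of the integers $D\ge0$ for which some actions $x_1,\dots,x_D$ satisfy
$$\{(f(x_1),\dots,f(x_D)):f\in\mathcal G\}\supseteq[-\varepsilon,\varepsilon]^D .$$

Since $\mathcal G$ is convex and symmetric, this is its usual fat-shattering dimension at margin $\varepsilon$.

## 2 Balanced Importance Sampling by a Cascade

Fix a state and drop it from the notation. Fix $\varepsilon\in(0,1/2]$ with $d=d(\varepsilon)<\infty$, and put $u=8\varepsilon$. Let $\mathcal G_0$ be the set of rational convex combinations of the countable subclass and its negatives, and fix an enumeration of it.

The construction rests on a dichotomy for finite samples. Let $X$ and $Y$ be finite multisets of actions, which will come from $\pi_0$ and $\pi_1$. Write $X(f>u)$ for the number of points of $X$ at which $f>u$. Given an integer $k\ge1$, call $f\in\mathcal G_0$ a *separator* if
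$$Y(f>3u)\ge |Y|/2\qquad\text{and}\qquad X(f>u)<k .$$
A separator is a classifier that recognizes half of the proposed actions with few false positives. If none exists, half of $Y$ can be represented by small weights on $X$.

**Proposition 1.** *Let $\mu$ be a positive function on $A$, and let $\tau=\sum_{y\in Y}\mu(y)$. If $(X,Y)$ has no separator, there are $v\in[0,1]^Y$ and $w\in[0,3\tau/k]^X$ such that*
$$\sum_y v_y\ge\frac{|Y|}2,\qquad \sum_x w_x\le 3\sum_y\mu(y)v_y,\tag{2}$$
$$\sup_{f\in\mathcal G}\Big|\sum_y\mu(y)v_yf(y)-\sum_x w_xf(x)\Big|\le 3u\sum_y\mu(y)v_y .\tag{3}$$

Let $v(y;X,Y)$ and $w(x;X,Y)$ denote the solution of least Euclidean norm. Set both to zero if a separator exists. We write $X+a$ for $X$ with one more point at $a$.

The *cascade* alternates between the two cases, with parameters
$$\lambda=\log\frac{(d+1)C}{\varepsilon},\qquad J=\Big\lceil c_1\log\frac C\varepsilon\Big\rceil,\qquad \delta=J^{-5},$$
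$$T=\lceil16\log(1/\delta)\rceil,\qquad k=\lceil c_2(d+1)\lambda^2\rceil,\qquad m=32k/\delta ,$$
where $c_1,c_2$ are large universal constants. It maintains two functions on $A$. The value $h(y)$ is the fraction of the proposed policy's mass at $y$ that remains to be balanced. The value $g(x)$ is the probability that a logged action $x$ is still being processed.

Given the logged action $a$, start with $g\equiv h\equiv1$ and $W=0$. In stage $j=0,\dots,J-1$, set $R=\emptyset$ and run the following four steps for rounds $t=1,\dots,T$, with $K=k2^jt^2$ and $\mu=g/m$.

1. **Sample.** Draw a Poisson$(K)$ number of actions from $\pi_0$ and keep each $x$ with probability $g(x)$, giving $X$. Draw a Poisson$(m2^j)$ number from $\pi_1$ and keep each $y$ with probability $2^{-j}h(y)\mathbf 1_{R^c}(y)/g(y)$, giving $Y$.
2. **Weight.** Add $K\,w(a;X+a,Y)$ to $W$.
3. **Update.** Replace $h$ by $h'(y)=h(y)\,[1-\mathbf 1_{R^c}(y)\,v(y;X,Y+y)]$.
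4. **Classify.** If $(X,Y)$ has a separator, take the first one, $f$, and add $\{f>2u\}$ to $R$.

At the end of the stage, halve $g$ outside $R$. If $a\notin R$, stop with probability $1/2$. Return $W$ on stopping or after the last stage.

In stage $j$ we have $g\ge2^{-j}$, so step 1 is well defined. The objects $g$, $h$ and $R$ are evaluated from the stored samples and need no further calls.

**Theorem 1.** *Assume A1, A3 and A4. Let $\varepsilon\in(0,1/2]$ and $d=d(\varepsilon)<\infty$. At every state, when $a\sim\pi_0$, the cascade returns $W\ge0$ such that:*

1. *$|\mathbb E[Wf(a)]-\pi_1(f)|\le25\varepsilon$ for every $f\in\mathcal G$;*
2. *$\mathbb EW\le3$ and $\mathbb EW^2\le cC$;*
3. *the expected number of calls is at most $c(d+1)\lambda^{10}$.*

The proof tracks two quantities. First, separators have few false positives, so $\pi_0(g)$ nearly halves in each stage. This pays for the doubling of the sample sizes. Second, almost all the unbalanced mass lies in $R$ at the end of a stage, so $\pi_1(h/g)$ stays bounded in expectation. By Cauchy–Schwarz and A1,
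$$\pi_1(h)^2\le\pi_1(g)\,\pi_1(h/g)\le C\,\pi_0(g)\,\pi_1(h/g).\tag{4}$$
The unbalanced mass therefore decays geometrically.

## 3 Theoretical Properties

We first turn balance into a guarantee for evaluation.

**Theorem 2.** *Assume A1–A4. Let $\varepsilon\in(0,1/2]$ and $d(\varepsilon)<\infty$. The estimator (1) with cascade weights makes at most $cn(d(\varepsilon)+1)\lambda^{10}$ expected calls and satisfies*
$$\mathbb E(\hat V-V)^2\le(25\varepsilon)^2+cC/n .$$
*If each $r(\cdot,s)$ is only within uniform distance $\eta$ of a member of $\mathcal G$, the same holds with $25\varepsilon+4\eta$ in place of $25\varepsilon$.*

*Proof.* Given $(s_i,a_i)$, the weight and the reward are independent. Theorem 1 bounds the bias at each state by $25\varepsilon+(\mathbb EW+1)\eta$. It bounds the variance of each summand by $cC$. ∎

The converse holds for each fixed class and for all estimators, including those that do not use weights. Call an estimator *$\alpha$-accurate* if $\mathbb P(|\hat V-V|>\alpha)\le1/8$ on every instance satisfying A1–A4.

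**Theorem 3.** *Let $\mathcal F$ satisfy A3, let $C\ge2$ and $\varepsilon\in(0,1/2]$, and let $D$ be an integer with $3\le D\le d(\varepsilon)$. Suppose an $\varepsilon/4$-accurate estimator uses $n$ records and, on every instance, at most $N$ expected calls to $\pi_0$. It may choose its calls adaptively and may know $\pi_1$ and the state distribution. Then*
$$n\ge\frac{C}{12\,\varepsilon^2},\qquad N\ge\frac{CD}{96\,\varepsilon^2}.$$
*If the calls are chosen without looking at the logged actions and rewards, then $N\ge C^2D/(192\,\varepsilon^2)$.*

Let $N^*(\alpha)$ be the infimum of the worst-case expected number of calls over all $\alpha$-accurate estimators and all $n$.

**Corollary 1.** *Assume A1–A4. If $\varepsilon\in(0,1/2]$ and $3\le d(\varepsilon)<\infty$, then*
$$N^*(\varepsilon/4)\ge\frac{C\,d(\varepsilon)}{96\,\varepsilon^2},\qquad N^*(100\varepsilon)\le c\,\lambda^{10}\,\frac{C\,d(\varepsilon)}{\varepsilon^2}.$$
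*The upper bound uses $O(C/\varepsilon^2)$ records. Moreover, for any class satisfying A3, $N^*(\alpha)$ is finite for every $\alpha>0$ if and only if $d(\varepsilon)$ is finite for every $\varepsilon>0$.*

*Proof.* In Theorem 2, choose $n=O(C/\varepsilon^2)$ so that the mean squared error is at most $1250\varepsilon^2$, and apply Markov's inequality. Theorem 3 gives the lower bound. If $d(\varepsilon)=\infty$, it applies with every $D\ge3$. ∎

Thus the number of records has the same worst-case order as with known propensities, and extra records cannot reduce the calls below the stated bound. Theorem 3 also shows that a sampler for $\pi_0$ is indispensable in this model.

## 4 Related Work

**Balancing and minimax evaluation.** Weights can be obtained by optimizing balance directly (Zubizarreta, 2015; Kallus, 2018; Hirshberg and Wager, 2021) or through classification (Sondhi et al., 2020; Arbour et al., 2021). Wang and Shah (2020), Gu et al. (2026) and Gu (2026) obtain fast rates under weak conditions on the nuisance functions. Uniform rates in this literature need structure in how at least one nuisance depends on the state.

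Robins and Ritov (1997) showed that some such structure is necessary when propensities are unknown. The proof of Theorem 3 adapts their idea of correlating propensities with rewards, and measures how much simulation removes the obstruction. For known propensities, see Wang et al. (2017) and Mou et al. (2022). The latter use fat-shattering to bound from below the sample size needed to reach the efficient variance.

**Weights from samplers.** The closest earlier method is geometric resampling (Neu and Bartók, 2016). It waits for the logged action to recur, and with $D$ actions it gives unbiased inverse propensities from at most $D$ expected calls. It does not apply when actions never recur. Matrix geometric resampling (Neu and Olkhovskaya, 2020) estimates an inverse covariance matrix. With bounded features, its guarantee requires a number of draws proportional to the inverse of the smallest eigenvalue.

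Under A1, Theorem 1 recovers the first cost up to logarithms, at bias $O(\varepsilon)$. It handles linear rewards with no eigenvalue condition, and it extends to every class of finite dimension $d(\varepsilon)$. We know of no earlier matching bounds on sampler calls for general reward classes.

**Techniques.** Proposition 1 follows the minimax pattern of the hard-core and dense model theorems (Impagliazzo, 1995; Reingold et al., 2008). Random termination across levels of increasing cost is a standard debiasing device (Rhee and Glynn, 2015). Using cheap classifiers to decide which inputs reach expensive ones goes back at least to Viola and Jones (2001).

## 5 Examples

We apply Corollary 1 to several classes, always under A1–A4. The reward function may be a different member of the class at every state.

### 5.1 Discrete Action Spaces

For unrestricted rewards on $D\ge3$ actions, $d(\varepsilon)=D$. The number of calls is $\tilde\Theta(CD/\varepsilon^2)$.

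If the bounded mean reward is linear in $p$ known features of the action, then $d(\varepsilon)\le p$. This covers slates with $\ell$ positions, $D$ items and additive rewards, as in Swaminathan et al. (2017). There may be $D^\ell$ actions, but $\tilde O(\ell D)$ expected calls per record suffice. The per-record cost depends on $C$ and $\varepsilon$ only through logarithms.

### 5.2 Continuous Action Spaces

For the unit $\beta$-Hölder ball on $[0,1]^p$, disjoint bumps and the classical entropy bound give $d(\varepsilon)\asymp\varepsilon^{-p/\beta}$ as $\varepsilon\to0$. The number of calls is $\tilde\Theta(C\varepsilon^{-2-p/\beta})$, with no smoothness required of either policy.

For the thresholds $\pm\mathbf 1\{a\le z\}$ on the line, $d(\varepsilon)\asymp1/\varepsilon$. Indeed, members of $\mathcal G$ have total variation at most one, while any vector in $[-\varepsilon,\varepsilon]^D$ is a combination of thresholds whose coefficients have absolute sum at most $2\varepsilon D$. The number of calls is $\tilde\Theta(C/\varepsilon^3)$, although the class has one real parameter. So the convex hull in Definition 2 cannot be dropped.

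Finally, suppose $\mathbb E\sup_{f\in\mathcal F}\sum_{i\le D}\sigma_if(x_i)\le B\sqrt D$ for all $D$ and all actions, where the $\sigma_i$ are independent uniform signs. Then $d(\varepsilon)\le B^2/\varepsilon^2$. This gives polynomial cost for the unit ball of any separable reproducing kernel Hilbert space with kernel bounded by one, whatever the dimension of the actions.

## 6 Conclusion

Under bounded rewards and density ratios, samplers can replace propensities without any model of the states. The cost is governed by the fat-shattering dimension of the convex hull of the reward class in the action alone.

The results count sampler calls and make no claim about running time. The constants and logarithmic factors are large and have not been optimized. A1 excludes a deterministic proposed policy paired with an atomless logging policy. Treating that case, and finding the sharp cost in sequential problems, are natural next steps.

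## Appendix

### A.1 Cited results

Besides the finite-dimensional minimax theorem, we use two facts.

**Covering** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Let $\varepsilon\le1/2$, and let a $[-1,1]$-valued class have fat-shattering dimension $d$ at margin $\varepsilon$. Its restriction to any $M$ points has a sup-norm cover of radius $4\varepsilon$ whose log-cardinality is at most $c(d+1)\log^2(2M/\varepsilon)$.

**Mecke's formula** (Last and Penrose, 2017, Theorem 4.1). Let $Z$ be a Poisson process with finite intensity $\nu$, possibly with atoms. For measurable $F\ge0$, and hence for integrable $F$,
$$\mathbb E\sum_{z\in Z}F(z,Z)=\int\mathbb E\,F(z,Z+z)\,\nu(dz).$$

### A.2 Proofs of technical results

#### A.2.1 Proof of Proposition 1

The multiset $Y$ is nonempty, since otherwise $0$ would be a separator. Let $\mathcal K$ be the compact convex set of pairs $(v,w)\in[0,1]^Y\times[0,3\tau/k]^X$ satisfying (2). Define
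$$\Phi(v,w,f)=\sum_y\mu(y)v_y\,(f(y)-3u)-\sum_xw_xf(x).$$
We first show that $\min_{\mathcal K}\Phi(\cdot,\cdot,f)\le0$ for each $f\in\mathcal G_0$.

Let $z$ be a median of $f$ on $Y$, so that $Y(f\le z)$ and $Y(f\ge z)$ are both at least $|Y|/2$. Put $v_y=\mathbf 1\{f(y)\le z\}$ and $\tau_v=\sum_y\mu(y)v_y$. If $z\le3u$, take $w=0$.

Suppose $z>3u$. For rational $\beta\in(3u/z,1)$, the function $\beta f\in\mathcal G_0$ exceeds $3u$ on at least half of $Y$. It is not a separator, so $X(f>u/\beta)\ge k$. Since $X$ is finite, letting $\beta\downarrow3u/z$ gives $X(f\ge z/3)\ge k$. Put $w_x=3\tau_v/k$ on $k$ such points and zero elsewhere. Then $(v,w)\in\mathcal K$ and
$$\Phi(v,w,f)\le(z-3u)\tau_v-z\tau_v\le0 .$$

The restrictions of $\mathcal G_0$ to the sample have a compact convex closure, which contains the restrictions of $\mathcal G$. By continuity, $\min_{\mathcal K}\Phi\le0$ throughout this closure. The minimax theorem gives a single pair $(v,w)$ with $\Phi(v,w,f)\le0$ for all $f\in\mathcal G$. Applying this to $f$ and $-f$ proves (3). ∎

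The least-norm solution is unique, so it does not depend on the ordering of the sample and gives equal values to repeated points. For measurable $\mu$ it is measurable, because it is the limit of the least-norm solutions obtained by imposing (3) on finite initial segments of $\mathcal G_0$.

#### A.2.2 Generalization of separators

**Lemma 1.** *There is a universal $c_0$ with the following property. Let $Z$ be a Poisson process on $A$ with intensity $\nu$, where $\nu(A)\le\bar K$. Suppose $3\le k\le\bar K$ and $k\ge c_0(d+1)\log^2(\bar K/\varepsilon)$. With probability at least $1-e^{-k}$, every $f\in\mathcal G_0$ satisfies*
$$\nu(f>2u)\le4Z(f>u)+20k,\qquad Z(f>3u)\le3\nu(f>2u)+10k.\tag{5}$$

*Proof.* Let $Z'$ be an independent copy of $Z$. By a Chernoff bound, the pooled sample has at most $6\bar K$ points except with probability $e^{-2k}$. Condition on such a pooled sample. On it, $\mathcal G$ has a cover of radius $u/2=4\varepsilon$ and size at most $e^k$. Each point is assigned to $Z$ or $Z'$ by an independent fair coin.

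Since $(e^{1/3}+e^{-2/3})/2<1$, every fixed set $E$ satisfies
$$\mathbb P\big(Z'(E)>2Z(E)+9k\big)\le e^{-3k}.$$
The same holds with $Z$ and $Z'$ exchanged. Apply the first bound to $\{\tilde f>3u/2\}$ and the second to $\{\tilde f>5u/2\}$, for each $\tilde f$ in the cover. With overall probability at least $1-3e^{-2k}$, all $f\in\mathcal G_0$ satisfy
$$Z'(f>2u)\le2Z(f>u)+9k,\qquad Z(f>3u)\le2Z'(f>2u)+9k.\tag{6}$$

Now suppose $Z$ violates (5), and let $f$ be the first violating function. Given $Z$, the count $Z'(f>2u)$ is Poisson with mean $b=\nu(f>2u)$. By Chebyshev's inequality it lies within $b/2+1$ of $b$ with probability at least $1/2$. In that case (6) would imply (5) for $f$, so (6) must fail. Hence (5) fails with probability at most $6e^{-2k}\le e^{-k}$. ∎

#### A.2.3 Proof of Theorem 1

Choose $c_1$ so that $J\ge3$ and $82CJ2^{-J}\le\varepsilon^2/4$. Every intensity in the cascade has total mass at most $\bar K=2^J(kT^2+m)$, and $\log(\bar K/\varepsilon)\le c(\lambda+\log c_2)$. We can therefore choose $c_2$ so that Lemma 1 applies and
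$$JTe^{-k}\le\delta2^{-J}.$$

For the analysis, generate the samples of all $J$ stages even if the rule has stopped. These samples, and hence $g$, $h$ and $R$, are independent of $a$ and of the stopping coins. Let $g_j,h_j$ be the functions at the start of stage $j$, let $g_J,h_J$ be their final values, and let $R_j$ be the region at the end of stage $j$. Given $a$ and all the samples, the rule reaches stage $j$ with probability $g_j(a)$.

For a given round, let $\mathbb E_*$ denote expectation conditional on the samples of all earlier rounds. Under this conditioning, $X$ and $Y$ are independent Poisson processes with intensities
$$Kg\,\pi_0\qquad\text{and}\qquad m\,(h/g)\,\mathbf 1_{R^c}\,\pi_1 .$$
Let $W_{j,t}$ be the amount that round $(j,t)$ adds to $W$, which is zero if the rule has stopped.

**Step 1: few logged actions survive.** Let $\mathcal E$ be the event that (5) holds for $X$ in every round. Then $\mathbb P(\mathcal E^c)\le\delta2^{-J}$.

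On $\mathcal E$, a separator $f$ found in round $(j,t)$ satisfies $k2^jt^2\,\pi_0(g_j\mathbf 1_{f>2u})\le24k$. Summing over $t$ gives $\pi_0(g_j\mathbf 1_{R_j})\le40\cdot2^{-j}$. Since $g_{j+1}=g_j(1+\mathbf 1_{R_j})/2$, induction gives $2^j\pi_0(g_j)\le1+40j$.

Put $B_j=\{g_j=1\}$. Then $B_{j+1}=B_j\cap R_j$, so $\pi_0(B_{j+1})\le\pi_0(g_j\mathbf 1_{R_j})$. Using A1, we conclude that on $\mathcal E$, for all $j\le J$,
$$\pi_0(g_j)\le41J2^{-j},\qquad \pi_1(B_j)\le p_j:=\min\{1,\,80C2^{-j}\}.\tag{7}$$

Stage $j$ is thus reached with probability $\mathbb E\pi_0(g_j)\le42J2^{-j}$. Its number of draws is independent of whether it is reached, and has mean at most $2^j(kT^3+mT)$. The expected number of calls is at most
$$42J^2(kT^3+mT)\le c(d+1)\lambda^{10}.$$
This proves part 3.

**Step 2: each round makes progress.** Let $q=\pi_1(h\mathbf 1_{R^c}/g)$ before a round. Let $q'$ be the same quantity afterwards, before any halving of $g$. Define
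$$D_1=\pi_1\big((h-h')/g\big),\qquad D_2=\pi_1\big(h\mathbf 1_{R^c\cap\{f>2u\}}/g\big),$$
where $f$ is the chosen separator, and $D_2=0$ if there is none. Then $q-q'\ge\max(D_1,D_2)\ge(D_1+D_2)/2$.

By Mecke's formula and (2),
$$m\,\mathbb E_*D_1=\mathbb E_*\sum_{y\in Y}v(y;X,Y)\ge\tfrac12\,\mathbb E_*\big[|Y|;\ \text{no separator}\big].$$
If there is a separator and (5) holds for $Y$, then $mD_2\ge|Y|/6-10k/3$. The size $|Y|$ is Poisson with mean $mq$, so Cauchy–Schwarz gives
$$\mathbb E_*\big[|Y|;\ (5)\text{ fails for }Y\big]\le(mq+1)e^{-k/2}\le(mq+1)/4 .$$
Combining these bounds,
$$\mathbb E_*(D_1+D_2)\ge\frac{mq-(mq+1)/4}{6m}-\frac{10k}{3m}\ge\frac q8-\frac{4k}m .$$
Hence $\mathbb E_*q'\le\gamma q+2k/m$, where $\gamma=15/16$.

Let $q_{j,t}$ be the value of $q$ after $t$ rounds of stage $j$, and put $Q_j=q_{j,0}=\pi_1(h_j/g_j)$. Since $32k/m=\delta$, iteration gives
$$\mathbb Eq_{j,t}\le\gamma^t\,\mathbb EQ_j+\delta.\tag{8}$$

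**Step 3: the unbalanced mass is small.** Put $O_j=\pi_1(h_j\mathbf 1_{B_j^c}/g_j)$. Then $O_0=0$ and $Q_j\le\pi_1(B_j)+O_j$.

On $R_j$, the function $g$ is unchanged and $h$ has not increased. Off $R_j$, the function $g$ is halved. Therefore $O_{j+1}\le O_j+2q_{j,T}$. Since $\gamma^T\le\delta$, (8) gives $\mathbb Eq_{j,T}\le3\delta$ whenever $\mathbb EO_j\le1$. As $6J\delta\le1$, induction yields
$$\mathbb EO_j\le6j\delta,\qquad\mathbb EQ_j\le2\qquad(j\le J).\tag{9}$$
By (4), (7), (9) and Jensen's inequality,
$$\mathbb E\pi_1(h_J)\le\sqrt{82CJ2^{-J}}+\mathbb P(\mathcal E^c)\le\varepsilon.\tag{10}$$

**Step 4: balance.** Fix $f\in\mathcal G$. Applying Mecke's formula to $X$ and to $Y$ gives
$$\mathbb E_*[W_{j,t}f(a)]=\int Kg(x)f(x)\,\mathbb E_*w(x;X+x,Y)\,\pi_0(dx)=\mathbb E_*\sum_{x\in X}w(x;X,Y)f(x),$$
$$\mathbb E_*\pi_1\big((h-h')f\big)=\mathbb E_*\sum_{y\in Y}\mu(y)\,v(y;X,Y)f(y).$$
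Both identities also hold for $f\equiv1$. Inequality (3) and the second inequality in (2) hold in every round, trivially so when a separator exists. Thus
$$\Big|\mathbb E[W_{j,t}f(a)]-\mathbb E\pi_1\big((h-h')f\big)\Big|\le3u\,\mathbb E\pi_1(h-h'),\qquad\mathbb EW_{j,t}\le3\,\mathbb E\pi_1(h-h').$$
Over all rounds, the differences $h-h'$ sum to $1-h_J$. So $\mathbb EW\le3$, and by (10),
$$|\mathbb E[Wf(a)]-\pi_1(f)|\le3u+\mathbb E\pi_1(h_J)\le25\varepsilon .$$

**Step 5: the second moment.** The constraints on $w$ give $\sum_xw_x^2\le9\tau^2/k$. By Mecke's formula,
$$\mathbb E_*W_{j,t}^2=K\,\mathbb E_*\sum_{x\in X}w(x;X,Y)^2\le9\cdot2^jt^2\,\mathbb E_*\tau^2.\tag{11}$$
The mean and variance of a Poisson sum give
$$\mathbb E_*\tau^2=\pi_1(h\mathbf 1_{R^c})^2+\pi_1(hg\mathbf 1_{R^c})/m\le2.\tag{12}$$

Split $\pi_1(h\mathbf 1_{R^c})$ over $B_j$ and its complement. The first part is at most both $q_{j,t-1}$ and $\pi_1(B_j)$. By Cauchy–Schwarz and A1, the square of the second is at most $CO_j\pi_0(g_j)$. Therefore
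$$\mathbb E_*\tau^2\le2q_{j,t-1}\,\pi_1(B_j)+(2O_j+1/m)\,C\pi_0(g_j).\tag{13}$$

Bound the random variable $\mathbb E_*\tau^2$ by (13) and (7) on $\mathcal E$, and by (12) off $\mathcal E$. With (9), this gives
$$2^j\,\mathbb E\tau^2\le2^{j+1}p_j\,\mathbb Eq_{j,t-1}+cCJ^2\delta .$$
By (7) and (9), $\mathbb EQ_j\le p_j+\delta+6J\delta$. So (8) gives $\mathbb Eq_{j,t-1}\le\gamma^{t-1}p_j+8J\delta$. Since $2^jp_j\le80C$,
$$2^j\,\mathbb E\tau^2\le2\gamma^{t-1}2^jp_j^2+cCJ^2\delta .$$

Insert this in (11) and sum over the rounds by Minkowski's inequality:
$$(\mathbb EW^2)^{1/2}\le c\sum_{t\ge1}t\gamma^{(t-1)/2}\sum_{j\ge0}2^{j/2}p_j+c\sqrt C\,J^2T^2\sqrt\delta .$$
The sum over $t$ is a constant. Splitting the sum over $j$ at $2^j=80C$ bounds it by $c\sqrt C$. Finally, $J^2T^2\sqrt\delta=T^2/\sqrt J$ is bounded because $T=O(\log J)$. Hence $\mathbb EW^2\le cC$. ∎

#### A.2.4 Proof of Theorem 3

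**The instances.** Take $D$ actions as in Definition 2. Among them choose one null action and $b=\lfloor(D-1)/2\rfloor\ge D/4$ disjoint pairs of other actions. Let $\pi_1$ be uniform on the $2b$ paired actions. Let the state be uniform on $M$ points, where $M$ will be large.

Independently for every state and pair, declare one member of the pair *rare* and the other *common* by a fair coin. The logging policy gives probability $1/(2bC)$ to each rare action, $3/(2bC)$ to each common action, and $1-2/C$ to the null action. Then A1 holds. Each pair has probability $2/(bC)$, whatever the coins show.

Fix $\theta\in\{-1,1\}$. At each state, consider the vector equal to $\theta\varepsilon$ on rare actions, $-\theta\varepsilon/3$ on common actions, and $0$ on the null action. By Definition 2 it is the restriction of a finite convex combination of members of $\mathcal F$. Draw $r(\cdot,s)\in\mathcal F$ according to the coefficients of that combination, independently across states. Let the rewards take values $\pm1$ with mean $r$.

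This defines a prior on valid instances for each $\theta$. Under it, $V$ has mean $\theta\varepsilon/3$ and variance at most $1/M$.

**Reduction to testing.** Condition on the $n$ logged states being distinct, an event of probability at least $1-n^2/M$. For $M$ large, the expected number of calls is then at most $2N$. Also, the sign of $\hat V$ equals $\theta$ with probability at least $3/4$ under either prior. The two laws of the estimator's observations are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

**The information in the log.** Given that a particular paired action is logged, it is rare with probability $1/4$. Its mean reward is
$$\tfrac14\,\theta\varepsilon-\tfrac34\cdot\tfrac{\theta\varepsilon}3=0 .$$
The null action also has mean reward zero. So the law of the log does not depend on $\theta$.

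For each record with a paired action, let $\xi_i$ indicate that $a_i$ is rare. By Bayes' rule, given the log, these bits are independent and
$$\mathbb P(\xi_i=1\mid\text{log})=(1+\theta\varepsilon r_i)/4 .$$
All other coins remain fair and independent of these bits, and we give them to the estimator.

**The information in the calls.** A call can be simulated by first choosing a pair or the null action, and then choosing within the pair. This consults $\xi_i$ only if the call is made at $s_i$ and selects the pair containing $a_i$. Reveal $\xi_i$ the first time this happens, and let $H\le n$ be the number of bits revealed.

Everything in this enlarged experiment other than the revealed bits has a conditional law that does not depend on $\theta$. For $\varepsilon\le1/2$, the divergence between the Bernoulli laws with parameters $(1\pm\varepsilon)/4$ is, in either order, at most $(\varepsilon/2)^2/(7/64)\le3\varepsilon^2$. By the chain rule,
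$$\tfrac12\le3\varepsilon^2\,\mathbb E_{\theta=1}H .$$

It remains to bound $\mathbb EH$ in three ways.

* A record has a paired action with probability $2/C$. So $\mathbb EH\le2n/C$, which gives $n\ge C/(12\varepsilon^2)$.
* Given the past, each call reveals a bit with probability at most $2/(bC)$. So $\mathbb EH\le4N/(bC)$, which gives $N\ge CD/(96\varepsilon^2)$.
* Suppose the calls ignore the logged actions and rewards. Which pair each logged action falls in, if any, is then independent of all the calls and their outputs. Each call returns a paired action with probability $2/C$, and that pair contains the logged action with probability at most $2/(bC)$. So $\mathbb EH\le8N/(bC^2)$, which gives $N\ge C^2D/(192\varepsilon^2)$. ∎
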